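\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\calo}{\mathcal{O}}

\title{An elementary proof of the low-rate renewal theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Fellouris's $\cL^r$ renewal theorem for random walks whose drift tends to infinity, including its rate of convergence. The proof treats all $r\ge1$ at once, quotes no result from renewal or martingale theory, and shows that one of the two moment conditions of the theorem can be dropped.
\end{abstract}

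\section{Introduction}

\subsection{Low-rate renewal theory}
Consider the partial sums $\tau_0=0,\tau_1,\tau_2,\ldots$ of independent copies of a real random variable $\tau$ with mean $\delta\in(0,\infty)$, and the first-passage time
\[
\nu(t):=\inf\{n\ge1:\tau_n>t\},\qquad t>0.
\]
For a fixed law of $\tau$ with a finite moment of order $r\ge1$, it is classical that
\begin{equation}\label{limit}
\frac{\delta\nu(t)}{t}\overset{\cL^r}{\longrightarrow}1
\end{equation}
as $t\to\infty$; see Gut \cite{gut} for the proof and its history. Fellouris \cite{fel} allowed the law of $\tau$ to vary, in the \emph{low-rate regime} where $\delta,t\to\infty$ and $\delta=o(t)$. Write $p:=\max\{r,2\}$. His main result \cite[Theorem 2.2]{fel} is that \eqref{limit} holds in this regime provided that
\begin{equation}\label{cond}
\Exp[|\tau-\delta|^p]=\calo(\delta^p)\qquad\text{and}\qquad \Exp[(\tau^+)^{r+1}]=\calo(\delta^{r+1}),
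\end{equation}
where $\tau^+:=\max\{\tau,0\}$, and that if moreover $\Exp[|\tau-\delta|^p]=\Theta(\delta^q)$ with $q\in[0,p]$, then
\begin{equation}\label{rate}
\Exp\Bigl[\Bigl|\frac{\delta\nu(t)}{t}-1\Bigr|^r\Bigr]
=\calo\Bigl(\frac{\delta}{t}\Bigr)^{r}+\calo\Bigl(\frac{\delta^{\alpha}}{t}\Bigr)^{r/2},
\qquad \alpha:=\frac{2q}{p}-1 .
\end{equation}

We deduce both conclusions from one explicit inequality, valid for all $\delta$ and $t$. Its proof takes about a page and uses only Taylor's formula, Fatou's lemma and the inequalities of Markov, H\"older and Minkowski. The second condition in \eqref{cond} is not needed.

\subsection{Motivation}
The proof in \cite{fel} splits $\delta\nu(t)-t$ into an overshoot and a stopped, centered sum. The overshoot is controlled by Lorden's inequalities \cite{lorden}, which are the reason for the moment of order $r+1$. The stopped sum is controlled by Wald's two identities when $r=1$. For $r>1$ the tool is the Marcinkiewicz--Zygmund inequality for a stopping time $T$,
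\begin{equation}\label{mz}
\|\tau_T-\delta T\|_p\le c_p\,\|\tau-\delta\|_p\,\|T\|_{p/2}^{1/2},
\end{equation}
where $\|X\|_p:=\Exp[|X|^p]^{1/p}$. This inequality is in turn derived in \cite{gut} from Burkholder's inequality \cite{burk}. An induction over the ranges $r\in[1,2],[2,4],[4,8],\ldots$ finishes the argument.

For a fixed law, the fact that $\|\nu(t)-t/\delta\|_p=\calo(\sqrt t)$ under a $p$th moment is contained in the work of Chow, Hsiung and Lai \cite{chl}. The standard treatment \cite[Chapter 3]{gut} again relies on the moment theory of stopped sums, as does the regenerative version of Janson \cite{janson}. For positive increments, Iksanov, Marynych and Meiners \cite{imm} argue with Laplace transforms and a maximal inequality, and Li and Goldberg \cite{lg} obtain explicit moment bounds. The obvious shortcut is to apply Markov's inequality to $\Pro(\nu(t)>n)\le\Pro(\tau_n\le t)$. From a $p$th moment this gives a tail of order $n^{-p/2}$, so it reaches only orders below $p/2$; compare Kordalis and Trevezas \cite[Lemma 7.2]{kt}.

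\subsection{An elementary approach}
The simplification comes from replacing $\|T\|_{p/2}$ in \eqref{mz} by the larger quantity $\|T\|_p$. The weaker inequality is much easier to prove, since the randomness of $T$ is then dealt with by Markov's inequality, in the form
\[
\sum_{k\ge1}\Pro(T\ge k)^{2/p}\le 2\|T\|_p .
\]
It is also sufficient: applied to the truncated first-passage time, it bounds the unknown norm in terms of its own square root, so no induction is required. The same sum controls the last step of the walk, which makes an overshoot inequality unnecessary.

We have not seen this combination elsewhere, but its parts are known. Comparing $t$ with the positions just before and after the passage, truncating $\nu(t)$ in order to absorb a lower-order term, and dominating the last step by a sum over all steps are classical devices; see Gut \cite{gut74,gut}. Inequality \eqref{sum} below is a known bound for martingale differences. Elementary proofs of such bounds go back to Dharmadhikari, Fabian and Jogdeo \cite{dfj}, and Rio \cite{rio} obtained the better constant $\sqrt{p-1}$ by a second-order expansion. We prove the crude version that we need in the same spirit.

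\subsection{Summary}
Subsection \ref{sub21} contains the whole proof of the main theorem. In Subsections \ref{sub22} and \ref{sub23} we recover the low-rate theorems of \cite{fel} for renewal counts and for randomly indexed sequences. Section \ref{sec3} checks the hypothesis for the sampling scheme studied there, and Section \ref{sec4} concludes.

\section{Low-rate renewal theory}

\subsection{The case of random walks}\label{sub21}
In this subsection $\tau$ may take both signs.

\begin{theorem}\label{main}
Let $r\ge1$ and $p:=\max\{r,2\}$, and suppose that $b:=3p\,\|\tau-\delta\|_p/\delta$ is finite.
\begin{enumerate}
\item[(i)] For every $t>0$,
\begin{equation}\label{bound}
\Bigl\|\nu(t)-\frac t\delta\Bigr\|_p\le 2+b^2+2b\sqrt{\frac t\delta}.
\end{equation}
\item[(ii)] If $\Exp[|\tau-\delta|^p]=\calo(\delta^q)$ for some $q\in[0,p]$, then \eqref{limit} and \eqref{rate} hold in the low-rate regime.
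\end{enumerate}
\end{theorem}

Part (ii) contains Theorems 2.1 and 2.2 of \cite{fel}, since the first condition in \eqref{cond} is the case $q=p$. The proof uses one lemma. We write $\xi_k:=\tau_k-\tau_{k-1}-\delta$ for the centered steps and put $s:=\|\tau-\delta\|_p$.

\begin{lemma}\label{lem}
Let $p\ge2$ and $s<\infty$. If $T$ is a stopping time for $(\xi_k)$ with values in $\{1,\ldots,n\}$, then $W:=|\tau_T-\delta T|+|\xi_T|$ satisfies
\[
\|W\|_p\le 3p\,s\,\|T\|_p^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $d_k:=\xi_k\mathbf 1\{T\ge k\}$, $Z_0:=0$ and $Z_k:=d_1+\cdots+d_k$, so that $W=|Z_n|+|d_T|$. The step $\xi_k$ is independent of the pair $(Z_{k-1},\mathbf 1\{T\ge k\})$. In particular $\|d_k\|_p=s\,\Pro(T\ge k)^{1/p}$, which by Markov's inequality is at most $s\min\{1,\|T\|_p/k\}$. Hence
\begin{equation}\label{V}
V:=\sum_{k=1}^n\|d_k\|_p^2\le s^2\int_0^\infty\min\Bigl\{1,\frac{\|T\|_p^2}{u^2}\Bigr\}\,du=2s^2\|T\|_p .
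\end{equation}

The second derivative of $|z|^p$ is $p(p-1)|z|^{p-2}$ (with $0^0:=1$), so Taylor's formula gives
\[
|Z_k|^p-|Z_{k-1}|^p\le p|Z_{k-1}|^{p-2}Z_{k-1}\,d_k+\frac{p^2}{2}\bigl(|Z_{k-1}|^{p-2}+|Z_k|^{p-2}\bigr)d_k^2 .
\]
The first term on the right has mean zero, by independence. Let $m:=\max_{k\le n}\|Z_k\|_p$, which is at most $ns$. H\"older's inequality, applied to the second term, yields
\[
\Exp[|Z_k|^p]-\Exp[|Z_{k-1}|^p]\le p^2m^{p-2}\|d_k\|_p^2 .
\]
Summing up to an index at which the maximum is attained, we get $m^p\le p^2m^{p-2}V$, so
\begin{equation}\label{sum}
\|Z_n\|_p\le m\le p\sqrt V .
\end{equation}
Finally, $\|d_T\|_p^2\le\|d_1^2+\cdots+d_n^2\|_{p/2}\le V$ by Minkowski's inequality. Thus $\|W\|_p\le(p+1)\sqrt V$, and the lemma follows from \eqref{V} because $(p+1)\sqrt2\le3p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Dividing the walk and the level $t$ by $\delta$ changes neither the first-passage time nor $b$, so we may take $\delta=1$. Fix an integer $n\ge t$, let $T:=\min\{\nu(t),n\}$, and let $W$ be as in Lemma \ref{lem}. At time $T-1$ the walk has not passed $t$, so
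\[
t\ge\tau_{T-1}=T-1+(\tau_T-T)-\xi_T\ge T-1-W .
\]
On the other hand, either $T=n\ge t$, or $T=\nu(t)$ and then $t<\tau_T\le T+W$. In all cases,
\begin{equation}\label{path}
|T-t|\le 1+W .
\end{equation}
The number $x:=\|T-t\|_p$ is finite, and $\|T\|_p\le t+x$. By \eqref{path} and Lemma \ref{lem},
\[
x\le 1+b\sqrt{t+x}\le 1+b\sqrt t+b\sqrt x\le 1+b\sqrt t+\frac{b^2+x}{2}.
\]
Hence $x\le 2+b^2+2b\sqrt t$. Letting $n\to\infty$, Fatou's lemma gives \eqref{bound}; in particular $\nu(t)$ is almost surely finite.

(ii) Since $r\le p$, multiplying \eqref{bound} by $\delta/t$ gives
\[
\Bigl\|\frac{\delta\nu(t)}{t}-1\Bigr\|_r\le(2+b^2)\,\frac\delta t+2\sqrt{\frac{b^2\delta}{t}} .
\]
By assumption $b=\calo(\delta^{q/p-1})$, so $b=\calo(1)$ and $b^2\delta=\calo(\delta^\alpha)$. Taking $r$th powers proves \eqref{rate}, and \eqref{limit} follows because $\alpha\le1$.
\end{proof}

\noindent\underline{\textbf{Remarks:}}
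(1) The proof uses only $\tau_{T-1}\le t$ and, on $\{T=\nu(t)\}$, $\tau_T\ge t$. So \eqref{bound} also holds for the passage time $\inf\{n\ge1:\tau_n\ge t\}$.

\medskip\noindent
(2) For $q=p/2$ the right-hand side of \eqref{rate} is $\calo(\delta/t)^r+\calo(t^{-r/2})$. The remarks and applications in \cite{fel} shorten this to $\calo(\delta/t)^r$. That follows from \eqref{rate} only when $\sqrt t=\calo(\delta)$, so we keep both terms.

\medskip\noindent
(3) For $1<r<2$, the convergence \eqref{limit} does not need a finite variance. Take $\delta=1$ and repeat the argument with $s:=\|\tau-1\|_r$ and $x:=\|T-t\|_r$. The function $f(z)=|z|^r$ satisfies $|f'(y)-f'(z)|\le2r|y-z|^{r-1}$, so the Taylor remainder is at most $2|d_k|^r$. This gives the von Bahr--Esseen bound \cite{vbe}
\[
\Exp[|Z_n|^r]\le2\sum_{k=1}^n\Exp[|d_k|^r]=2s^r\,\Exp[T].
\]
Also $\Exp[|d_T|^r]\le\sum_k\Exp[|d_k|^r]=s^r\Exp[T]$, so \eqref{path} yields $x\le1+3s\,t^{1/r}+3s\,x^{1/r}$. With $r':=r/(r-1)$, Young's inequality bounds the last term by $x/r+(3s)^{r'}/r'$. Rearranging and applying Fatou's lemma,
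\[
\|\nu(t)-t\|_r\le r'\bigl(1+3s\,t^{1/r}\bigr)+(3s)^{r'} .
\]
After rescaling, this and Theorem \ref{main} show that for every $r>1$ the single condition $\Exp[|\tau-\delta|^r]=\calo(\delta^r)$ implies \eqref{limit} in the low-rate regime.

\subsection{The case of renewal processes}\label{sub22}
Suppose now that $\Pro(\tau>0)=1$, and let $N(t):=\max\{n\ge0:\tau_n\le t\}$ be the number of renewals by time $t$. The next statement contains Theorem 2.3 of \cite{fel}.

\begin{theorem}\label{renewal}
Under the hypothesis of Theorem \ref{main}(ii), relations \eqref{limit} and \eqref{rate} hold with $N(t)$ in place of $\nu(t)$. That hypothesis is met, with $q=p$, whenever $\Exp[\tau^{r+1}]=\calo(\delta^{r+1})$.
\end{theorem}

\begin{proof}
We have $N(t)=\nu(t)-1$, so the replacement changes $\|\delta\nu(t)/t-1\|_r$ by at most $\delta/t$. For the second claim, $p\le r+1$ gives $\|\tau-\delta\|_p\le\|\tau\|_{r+1}+\delta$.
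\end{proof}

\subsection{Anscombe's theorem at a low rate}\label{sub23}
Let $\tau$ and $t$ take positive integer values, and let $\tau(t):=\tau_{N(t)}$. Let $(Y_j)_{j\ge0}$ converge in distribution to $Y_\infty$ and satisfy Anscombe's condition \cite{ans}: for each $\varepsilon>0$ there is $\eta>0$ such that
\[
\Pro\Bigl(\max_{|j-t|\le\eta t}|Y_j-Y_t|>\varepsilon\Bigr)<\varepsilon\quad\text{for all large }t .
\]
Theorem 2.4 of \cite{fel} is proved there with Lorden's bound on the mean age. It also follows from Lemma \ref{lem}.

\begin{theorem}
If $\Var[\tau]=\calo(\delta^2)$, then in the low-rate regime $\tau(t)/t\to1$ in $\cL^2$, and $Y_{\tau(t)}\to Y_\infty$ in distribution.
\end{theorem}

\begin{proof}
We have $0\le t-\tau(t)\le\delta+\xi_{\nu(t)}$, and $\|\nu(t)\|_2=\calo(t/\delta)$ by \eqref{bound}. Lemma \ref{lem} with $p=2$ and $T=\min\{\nu(t),n\}$, followed by Fatou's lemma, gives
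\[
\|\xi_{\nu(t)}\|_2\le6\sqrt{\Var[\tau]\,\|\nu(t)\|_2}=\calo(\sqrt{\delta t})=o(t).
\]
This proves the first claim. The second follows by Anscombe's argument: for large $t$,
\[
\Pro(|Y_{\tau(t)}-Y_t|>\varepsilon)\le\varepsilon+\Pro(t-\tau(t)>\eta t)=\varepsilon+o(1).\qedhere
\]
\end{proof}

\section{Low-rate sampling}\label{sec3}
In the estimation problem of \cite{fel}, a sensor observes a random walk $S_j=X_1+\cdots+X_j$ whose steps have a fixed law with mean $\mu>0$. It reports at the renewal times
\[
\tau_n:=\inf\{j>\tau_{n-1}:S_j-S_{\tau_{n-1}}\ge\Delta\},\qquad \tau_0:=0 .
\]
There, the moment conditions on $\tau=\tau_1$ are checked by quoting asymptotic formulas from \cite{gut}. Here they follow from \eqref{bound} itself.

\begin{corollary}
Let $p\ge2$ and $\Exp[|X_1|^p]<\infty$. If $\Delta,t\to\infty$ with $\Delta=o(t)$, then $\delta\sim\Delta/\mu$ and
\[
\Bigl\|\frac{\delta N(t)}{t}-1\Bigr\|_p=\calo\Bigl(\frac\delta t+\frac1{\sqrt t}\Bigr).
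\]
\end{corollary}

\begin{proof}
Apply \eqref{bound}, in the form of Remark (1), to the walk $(S_j)$ and the level $\Delta$. This gives $\|\tau-\Delta/\mu\|_p=\calo(\sqrt\Delta)$. Hence $\delta=\Delta/\mu+\calo(\sqrt\Delta)$ and $\|\tau-\delta\|_p=\calo(\sqrt\delta)$. Now use Theorem \ref{renewal} with $r=p$ and $q=p/2$.
\end{proof}

\noindent\underline{\textbf{Remark:}}
For $p=2$ a finite variance suffices, whereas the $\cL^2$ convergence in \cite[Lemma 3.1]{fel} assumes a third moment for the negative part of $X_1$. The theorems on estimators in \cite{fel} also use finer facts about overshoots and ages, and we do not reprove them.

\section{Conclusions}\label{sec4}
The low-rate renewal theorem and its rate follow from two estimates for the truncated first-passage time. In units where $\delta=1$, they are $|T-t|\le1+W$ and $\|W\|_p\le b\,\|T\|_p^{1/2}$. They replace Wald's identities, Lorden's inequalities, the stopped Marcinkiewicz--Zygmund inequality and the induction on $r$. For given $p$, the resulting bound depends only on $t/\delta$ and $\|\tau-\delta\|_p/\delta$, so it covers fixed and growing drifts alike.

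\end{document}
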